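\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xave}{x_{\mathrm{ave}}}
\newcommand{\nave}{n_{\mathrm{ave}}}

\title{A short convergence proof for gossip consensus\\ with quantized communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carli, Fagnani, Frasca and Zampieri proved that randomized gossip on a connected graph, with messages rounded to the nearest integer and an average-preserving update, almost surely brings all states within one unit of the average in finite time. This paper gives a short proof without case analysis. Each state is split into two halves, one that stays at its node and one that travels. A quadratic identity shows that the halves eventually stop changing, and a random walk then takes every travelling half to every resting one. The argument extends to every gain $\eps\in(0,1)$, with precision $\max\{1,\eps/(1-\eps)\}$.
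\end{abstract}

\section{Introduction}

In the gossip algorithm \cite{BGPS}, the agents of a network compute the mean of their values by repeated averaging across random edges. When only integers can be transmitted, the update has to be modified. Carli, Fagnani, Frasca and Zampieri \cite{CFFZ} analyzed three modifications, each with deterministic and with randomized rounding.

Their central result concerns the modification that preserves the average, used with deterministic rounding. The integers $\lfloor 2x_i\rfloor$, where $x_i$ is the state of agent $i$, then follow a dynamics of their own. Theorem~3.2 of \cite{CFFZ} says that, almost surely, these integers eventually differ by at most one. We call this the main theorem, and our purpose is to simplify its proof.

\subsection*{Related works}

Kashyap, Ba\c{s}ar and Srikant \cite{KBS} proved convergence for a class of integer gossip algorithms, with the variance as a Lyapunov function. In their algorithms two interacting values that differ by one are always swapped, so that distant values can be brought together. In the dynamics of \cite{CFFZ}, the values $h$ and $h+1$ are swapped only when $h$ is even, and the theorem of \cite{KBS} does not apply as it stands.

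The proof in \cite{CFFZ} shows that the target set is invariant, that the Markov chain is finite, and that the target can be reached from every state. For the last point it schedules the edges of a shortest path, in one direction if the minimum is even and in the other if it is odd. It then iterates over the number of minimal nodes and over the range of the values. Remark~3.1 of \cite{CFFZ} indicates a second route, which is to prove the results of \cite{KBS} again for parity-dependent swaps. Lavaei and Murray \cite{LM} extended the convergence result to all gains in $(0,1/2]$ and, for suitable gains, to nonuniform quantizers. They also bounded the expected convergence time.

Two ingredients of our proof come from earlier work. The use of a quadratic Lyapunov function is from \cite{KBS}. Following swapped values as random walkers is the usual way to estimate convergence times in quantized consensus \cite{ZM,SCHK,EB}. The closest precedent for our picture is the work of Rikos, Hadjicostis and Johansson \cite{RHJ}. They design a different algorithm, for directed graphs, in which a node splits an integer into nearly equal pieces, keeps a smallest one, and sends the others on random walks.

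\subsection*{Statement of contributions}

Throughout, the graph is finite and connected, and edges are drawn independently with fixed positive probabilities, as in \cite{CFFZ}. Section~\ref{sec:main} proves the main theorem for every initial condition. We factor one step into an \emph{exchange} and a \emph{rebalancing}, and write the Lyapunov function so that exchanges do not affect it. Its decrease then becomes a statement about a single node. The parity cases, the edge schedules, the two iterations, and the checks of invariance and finiteness are no longer needed. The only outside fact used is that a finite irreducible Markov chain visits every state infinitely often.

The proof of the main theorem does not depend on anything that follows it. For completeness, Sections~\ref{sec:ms} and~\ref{sec:others} give short proofs of the convergence results of \cite{CFFZ} for the other five algorithms, with deterministic ties rounded up as in the proofs of that paper. Section~\ref{sec:disc} applies the main argument to every gain in $(0,1)$, with ties rounded either up or away from zero.

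\section{Problem statement}\label{sec:problem}

The following assumptions hold in all statements. The graph $\G=(\V,\E)$ is undirected and connected, with $\V=\{1,\dots,N\}$ and $N\ge2$. At each time $t=0,1,\dots$ one edge is drawn, independently of the past, and the edge $(i,j)$ has probability $W_{ij}>0$. Only its two endpoints update their states. The state vector is $x(t)\in\R^N$, its mean is $\xave(t)$, and $x(0)$ is an arbitrary fixed vector. A prime marks the value of a variable after one step, and $\one$ is the vector of ones.

\subsection{Quantizers}

Agent $i$ transmits an integer $\hat x_i=q(x_i)$. The \emph{deterministic quantizer} is
\[
q_d(z)=\lfloor z+1/2\rfloor .
\]
This is the formula used in the proofs of \cite{CFFZ}. The definition displayed in that paper rounds ties away from zero, and so differs at negative half-integers. We denote that variant by $\tilde q_d$ and treat it, for the average-preserving rule, in Theorem~\ref{th:gain}. The main theorem concerns integers only and does not depend on this choice.

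The \emph{probabilistic quantizer} is $q_p(z)=\lfloor z+\xi\rfloor$, where $\xi$ is uniform on $[0,1)$ and is drawn afresh for each agent and time, independently of the edges. The error $q_p(z)-z$ has mean zero and variance
\[
v(z)=(z-\lfloor z\rfloor)(\lceil z\rceil-z)\le 1/4 .
\]

\subsection{Update rules}

When $(i,j)$ is drawn, agent $i$ applies one of the following rules, and agent $j$ applies the same rule with the indices interchanged:
\begin{align}
x_i'&=x_i+\tfrac12(\hat x_j-\hat x_i) &&\text{(compensating)},\label{eq:comp}\\
x_i'&=\tfrac12(\hat x_i+\hat x_j) &&\text{(totally quantized)},\label{eq:tot}\\
x_i'&=\tfrac12(x_i+\hat x_j) &&\text{(partially quantized)}.\label{eq:part}
\end{align}
The first rule preserves $\xave$.

\section{Compensating update}

\subsection{Deterministic quantizer}\label{sec:main}

Call a pair of integers $(a,b)$ \emph{balanced} if $b-a\in\{0,1\}$. Each integer $m$ is the sum of exactly one balanced pair, namely $(\lfloor m/2\rfloor,\lceil m/2\rceil)$.

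For real $z$, the balanced pair of $\lfloor 2z\rfloor$ is $(\lfloor z\rfloor,q_d(z))$. Indeed, for $k\in\Z$, both pairs equal $(k,k)$ on $[k,k+\frac12)$ and $(k,k+1)$ on $[k+\frac12,k+1)$. Put $n_i=\lfloor 2x_i\rfloor$. Doubling \eqref{eq:comp} and taking integer parts gives the symbolic dynamics of \cite{CFFZ}:
\begin{equation}\label{eq:symb}
n_i'=\Big\lfloor\frac{n_i}{2}\Big\rfloor+\Big\lceil\frac{n_j}{2}\Big\rceil,
\qquad
n_j'=\Big\lfloor\frac{n_j}{2}\Big\rfloor+\Big\lceil\frac{n_i}{2}\Big\rceil .
\end{equation}

\begin{theorem}[{\cite[Theorem~3.2]{CFFZ}}]\label{th:main}
Let $n(t)$ follow \eqref{eq:symb} from any $n(0)\in\Z^N$. Almost surely there is a time $T$ such that
\[
\max_i n_i(t)-\min_i n_i(t)\le1\qquad\text{for all }t\ge T .
\]
\end{theorem}

\begin{proof}
Let each node $i$ store $n_i$ as its balanced pair $(a_i,b_i)$. A step on the edge $(i,j)$ first \emph{exchanges} $b_i$ with $b_j$. It then \emph{rebalances} any pair that has become unbalanced, replacing it by the balanced pair with the same sum.

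The nonnegative integer
\[
V=\sum_{k\in\V}\big(a_k^2+a_k+b_k^2\big)
\]
is unchanged by an exchange. Every rebalancing lowers it, because
\[
2(a^2+a+b^2)=m(m+1)+d(d-1),\qquad m=a+b,\quad d=b-a,
\]
and $d(d-1)$ is zero for a balanced pair and positive for any other. So from some time $T$ on, only exchanges occur.

At time $0$ put a marker on each node, and at every step exchange the markers at the ends of the drawn edge. Each marker performs an irreducible random walk on $\G$. Hence, almost surely, every marker visits every node infinitely often. Fix such an outcome, a time $t\ge T$, and nodes $i,j$. The marker that is at $j$ at time $t$ later visits $i$. It still carries the value $b_j(t)$, and it finds there the value $a_i(t)$. Thus $(a_i(t),b_j(t))$ is balanced for \emph{all} $i$ and $j$, and at time $t$
\[
n_i-n_j=(b_i-a_j)-(b_j-a_i)\le 1-0 .\qedhere
\]
\end{proof}

The statement about the real states follows.

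\begin{corollary}[{\cite[Corollary~3.3]{CFFZ}}]\label{cor:main}
Under rule \eqref{eq:comp} with quantizer $q_d$, almost surely, for all large $t$,
\begin{equation}\label{eq:prec}
\max_{i,j}|x_i(t)-x_j(t)|<1
\qquad\text{and}\qquad
\|x(t)-\xave(0)\one\|_\infty<1 .
\end{equation}
\end{corollary}

\begin{proof}
Fix $t\ge T$ and let $\alpha=\min_i n_i(t)$. Every $2x_i(t)$ lies in $[\alpha,\alpha+2)$. The mean $\nave$ of the $n_i$ is preserved by \eqref{eq:symb}, so it lies in $[\alpha,\alpha+1]$. Since $\nave\le2\xave(0)<\nave+1$, the number $2\xave(0)$ lies in $[\alpha,\alpha+2)$ as well.
\end{proof}

\begin{remark}
The time $T$ need not be a stopping time. The markers are defined from time $0$ by the edge sequence alone, and the rest of the proof concerns one fixed outcome.
\end{remark}

\begin{remark}\label{rem:var}
Between steps, $2V=\sum_k n_k(n_k+1)$. Since $\sum_k n_k$ is preserved, $2V$ differs by a constant from the variance $\|n-\nave\one\|^2$ used in \cite{KBS}. The simplification comes from following the halves $b_i$ instead of the values $n_i$. Whether a value crosses the drawn edge depends on its parity and on its neighbor, whereas the half $b_i$ always crosses.
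\end{remark}

\begin{remark}
The constant $1$ in \eqref{eq:prec} cannot be lowered uniformly in $N$. For $0<\theta<1/2$ the state $(-\theta,\theta,\dots,\theta)$ never moves, and its first entry is at distance $2\theta(N-1)/N$ from the mean. In particular, the entry $1/2$ for this algorithm in Table~1 of \cite{CFFZ} should read $1$, as in Corollary~3.3 there.
\end{remark}

\subsection{Probabilistic quantizer}\label{sec:ms}

The covariance computation of \cite[Section~3.2]{CFFZ} can be written as one telescoping sum.

\begin{proposition}\label{prop:ms}
Under rule \eqref{eq:comp} with quantizer $q_p$, the deviation $y(t)=x(t)-\xave(0)\one$ satisfies $\limsup_{t\to\infty}\Exp\|y(t)\|^2\le(N-1)/4$.
\end{proposition}

\begin{proof}
Let $P(s)$ be the orthogonal projection that averages the two coordinates drawn at time $s$, and let $e=\hat x-x$. Then $y(s+1)=P(s)y(s)+(P(s)-I)e(s)$. Fix $t$ and put $\Phi_t=I$ and $\Phi_s=\Phi_{s+1}P(s)$ for $s<t$, so that
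\[
y(t)=\Phi_0y(0)+\sum_{s<t}(\Phi_s-\Phi_{s+1})e(s).
\]
Given the edge sequence, the variables $e_k(s)$ are centered and uncorrelated, with variance at most $1/4$. By Pythagoras' theorem for the Frobenius norm, and since $\Phi_0\one=\one$,
\[
\sum_{s<t}\|\Phi_s-\Phi_{s+1}\|_F^2
=\sum_{s<t}\big(\|\Phi_{s+1}\|_F^2-\|\Phi_s\|_F^2\big)
=N-\|\Phi_0\|_F^2\le N-1 .
\]
As $\G$ is connected, there is $\rho<1$ such that, for all $z\perp\one$,
\[
\Exp\|P(s)z\|^2=\|z\|^2-\tfrac12\sum_{(i,j)\in\E}W_{ij}(z_i-z_j)^2\le\rho\|z\|^2 .
\]
The $P(s)$ are independent and preserve $\one^\perp$. Hence $\Exp\|y(t)\|^2\le\rho^t\|y(0)\|^2+(N-1)/4$.
\end{proof}

\section{Totally and partially quantized updates}\label{sec:others}

\subsection{Deterministic quantizer}

Part (a) below is \cite[Theorem~5.1]{CFFZ}, with the bound on the distance from the initial average lowered from $2$ to $1$.

\begin{theorem}\label{th:det}
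With quantizer $q_d$, the following hold almost surely.
\begin{itemize}
\item[(a)] Under rule \eqref{eq:part}, the inequalities \eqref{eq:prec} hold for all large $t$.
\item[(b)] Under rule \eqref{eq:tot}, there is $\alpha\in\Z$ such that $x(t)=\alpha\one$ for all large $t$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Here $\lfloor2x_i'\rfloor=\lfloor x_i\rfloor+q_d(x_j)$, which is \eqref{eq:symb} again. The proof of Corollary~\ref{cor:main} used no other property of the rule.

(b) Let $b_k=q_d(x_k)$. A step replaces both $b_i$ and $b_j$ by $\lceil(b_i+b_j)/2\rceil$. This number lies between them, and it exceeds the smaller one if they differ. So $\min_k b_k$ is nondecreasing and bounded, and is eventually a constant $\alpha$. From then on the nonempty set $\{k:b_k=\alpha\}$ gains no node, and it loses one whenever an edge leaving it is drawn. Almost surely every edge is drawn infinitely often, so the final value of this set is $\V$. After that, each node takes the value $\alpha$ at its next update and keeps it.
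\end{proof}

\subsection{Probabilistic quantizer}

One computation covers both rules. Convergence to a random consensus value under unbiased rounding is a familiar phenomenon \cite{ACR,KM}, and the use of the sum of the states as a martingale is standard. A martingale argument for rule \eqref{eq:part} is also sketched in a commented-out passage of the arXiv source of \cite{CFFZ}.

\begin{theorem}\label{th:prob}
Under rule \eqref{eq:tot} or \eqref{eq:part} with quantizer $q_p$, there is an integer random variable $\alpha$ with $\Exp\alpha=\xave(0)$ such that $x(t)\to\alpha\one$ almost surely. Under \eqref{eq:tot}, the limit is almost surely reached in finite time.
\end{theorem}

\begin{proof}
The states stay in any interval with integer endpoints that contains the initial states. Put $\mu=(x_i+x_j)/2$ and $e=\hat x-x$. The rules read $x_i'=\mu+(e_i+e_j)/2$ and $x_i'=\mu+e_j/2$. Thus $S=\sum_k x_k$ is a bounded martingale, and $S/N$ converges almost surely to some $\alpha$ with $\Exp\alpha=\xave(0)$.

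Condition on the past and on the drawn edge, and put $\sigma=v(x_i)+v(x_j)$ and $\delta=(x_i-x_j)^2$. The expected increments of $S^2$ and $\|x\|^2$ are $\sigma$ and $\sigma/2-\delta/2$ under \eqref{eq:tot}. They are $\sigma/4$ and $\sigma/4-\delta/2$ under \eqref{eq:part}. In both cases the bounded quantity $F=2S^2-\|x\|^2$ satisfies
\[
\Exp[F(t+1)-F(t)]\ge\tfrac14\Exp\,G(x(t)),\qquad
G(x)=\sum_{(i,j)\in\E}W_{ij}\big[(x_i-x_j)^2+v(x_i)+v(x_j)\big].
\]
Hence $\sum_t\Exp\,G(x(t))<\infty$, and $G(x(t))\to0$ almost surely. By connectedness every $x_i(t)$ tends to $\alpha$. Since $v$ is continuous and vanishes only on $\Z$, we have $\alpha\in\Z$. Under \eqref{eq:tot} each state lies in $\frac12\Z$ after its first update, so it is eventually equal to its limit.
\end{proof}

\section{Discussion}\label{sec:disc}

Table~\ref{tab} matches the statements above with those of \cite{CFFZ}. Theorems~4.1 and~4.3 of that paper are phrased for the integers $n(t)$, and are recovered by taking $x(0)=n(0)/2$. We close with two further uses of the proof of Theorem~\ref{th:main}.

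\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
 & Compensating & Totally quantized & Partially quantized\\
\hline
$q_d$ & Thm.~\ref{th:main}, Cor.~\ref{cor:main} (3.2, 3.3) & Thm.~\ref{th:det}(b) (4.1, 4.2) & Thm.~\ref{th:det}(a) (5.1)\\
$q_p$ & Prop.~\ref{prop:ms} (3.7) & Thm.~\ref{th:prob} (4.3, 4.4) & Thm.~\ref{th:prob} (5.2)\\
\hline
\end{tabular}
\caption{Results of this paper, with the numbers of the corresponding results in the arXiv version of \cite{CFFZ} in parentheses.}\label{tab}
\end{table}

\subsection{General gains}

The factorization into exchange and rebalancing also works directly on the real states. For a gain $\eps$, consider
\begin{equation}\label{eq:gain}
x_i'=x_i+\eps\big(q(x_j)-q(x_i)\big),\qquad
x_j'=x_j+\eps\big(q(x_i)-q(x_j)\big).
\end{equation}
Convergence for $\eps\le1/2$ is due to Lavaei and Murray \cite{LM}. Quantized gossip with gains in $(0,1)$ is also studied in \cite{YXZC}.

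\begin{theorem}\label{th:gain}
Let $0<\eps<1$ and $q\in\{q_d,\tilde q_d\}$. Under \eqref{eq:gain}, almost surely, for all large $t$,
\[
\|x(t)-\xave(0)\one\|_\infty\le\max_{i,j}|x_i(t)-x_j(t)|\le\max\Big\{1,\frac{\eps}{1-\eps}\Big\}.
\]
\end{theorem}

\begin{proof}
The first inequality holds because the mean is preserved. Give a pair $(a,b)\in\R\times\Z$ the value $z=(1-\eps)a+\eps b$, and now call it balanced if $b=q(z)$. Store each $x_i$ as the unique balanced pair $(a_i,b_i)$ of that value. A step again exchanges $b_i$ with $b_j$ and then rebalances, keeping the values.

Exchanges preserve $U=\sum_k\big[(1-\eps)a_k^2+\eps b_k^2\big]$. Rebalancing cannot raise $U$, because
\[
(1-\eps)a^2+\eps b^2=z^2+\frac{\eps}{1-\eps}(z-b)^2
\]
and $q(z)$ is an integer nearest to $z$. So $x(t)$ stays in a bounded, hence finite, subset of $x(0)+\eps\Z^N$, and $U$ is eventually constant. After that, a rebalancing can only replace one nearest integer by the other. This raises $\sum_k b_k$ by one if $q=q_d$, and $\sum_k|b_k|$ by one if $q=\tilde q_d$. These sums are bounded and are preserved by exchanges, so rebalancing stops.

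The markers now show, as before, that almost surely all pairs $(a_i,b_j)$ are balanced at all large times. Since $z-b=(1-\eps)(a-b)$, this gives $|a_i-b_j|\le\frac{1}{2(1-\eps)}$ for all $i,j$. Using $|A|+|B|=\max\{|A+B|,|A-B|\}$, we obtain
\[
|a_i-a_j|+|b_i-b_j|
=\max\big\{|(a_i-b_j)-(a_j-b_i)|,\ |(a_i-b_i)-(a_j-b_j)|\big\}\le\frac1{1-\eps}.
\]
Therefore $|x_i-x_j|\le(1-\eps)|a_i-a_j|+\eps|b_i-b_j|\le\max\{1-\eps,\eps\}/(1-\eps)$.
\end{proof}

For $\eps=1/2$, this proves Corollary~3.3 of \cite{CFFZ} under either convention for ties.

\subsection{Convergence time}

Return to \eqref{eq:symb}. Let $\tau$ be the first time at which $\max_i n_i-\min_i n_i\le1$. This property persists, since the right-hand sides of \eqref{eq:symb} lie between $n_i$ and $n_j$. Let $H$ be the largest expected time for a marker to go from one given node to another.

Before $\tau$, some pair $(a_i,b_j)$ is unbalanced, and a rebalancing must occur by the time the marker at $j$ reaches $i$. Each rebalancing lowers $V$ by at least one. By Remark~\ref{rem:var} there are at most $\frac12\|n(0)-\nave\one\|^2$ of them, so the strong Markov property gives
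\[
\Exp\,\tau\le\tfrac12\,H\,\|n(0)-\nave\one\|^2 .
\]
Bounds of this kind, expressed through principal submatrices of the weighted Laplacian, were obtained in \cite{LM}, and we claim no improvement on them.

\end{document}
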